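# Lipschitz Projectors onto Symmetric Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_p$-projector onto the standard simplex is Lipschitz continuous with constant 2 in every dimension. We ask how much of this is due to symmetry alone. Let $X\subset\mathbf R^n$ be closed, convex and invariant under permutations of coordinates, and consider maps into $X$ which return a nearest point up to a factor $\kappa>1$. For fixed $\kappa$ and fixed $1<p<\infty$, we prove that the best $\ell_p$-Lipschitz constant of such a map is, for the worst $X$, of exact order $(\ln n)^{|1/2-1/p|}$. The lower bound is attained by a polytope inside the simplex. We also prove that, for fixed $p$, all these sets admit Lipschitz retractions with a dimension-independent constant if and only if $p\in\{1,2,\infty\}$.

**Key words:** metric projection, Lipschitz retraction, symmetric convex set, majorization, mirror descent.

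## 1 Introduction

The goal of this paper is to determine how stably one can project onto a symmetric convex set in a non-Euclidean norm.

The question comes from the Ordered Subsets Mirror Descent method of Ben-Tal, Margalit and Nemirovski [BMN01]. Its efficiency estimate (Theorem 5.1 there) involves the Lipschitz constant $\beta$ of the projector onto the feasible set. For the simplex $\Delta_n$, an explicit formula gives $\beta\le2$ in every $\ell_p$-norm (Proposition 5.1 there). Capping the coordinates, or bounding the entropy or a symmetric norm, changes the formula but preserves the symmetry. Is symmetry enough to keep $\beta$ bounded?

For fixed $p$, the answer is positive when $p=1,2,\infty$ and negative otherwise, even if the projector may be replaced by an arbitrary retraction. The failure is mild: symmetry replaces the dimension $n$ by $\ln n$. Within $[1,2]$, the constant stays bounded only in two narrow windows. These contain the two exponents singled out in [BMN01], namely $p=2$ and $p=1+O(1)/\ln n$.

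The results and earlier work are presented in Section 2. Section 3 reduces the problem to ordered vectors, Section 4 constructs the projectors, and Section 5 proves the lower bound. The corollaries are derived in Section 6. The Appendix shows why exact projectors are unsuitable for $1<p<\infty$, $p\ne2$.

## 2 The problem and the main results

Throughout, $n\ge2$, the symbols $O(1)$ denote positive absolute constants, and
$$\frac1p+\frac1q=1,\qquad \theta=\theta(p)=\left|\frac12-\frac1p\right|.$$
A *symmetric set* is a nonempty closed convex set $X\subset\mathbf R^n$ invariant under permutations of coordinates. A *symmetric norm* is a norm invariant under permutations and sign changes.

For $\kappa\ge1$, a map $R:\mathbf R^n\to X$ is a *$\kappa$-projector* if
$$\|x-R(x)\|\le\kappa\operatorname{dist}(x,X)\quad\forall x .$$
It is a *retraction* if $R(x)=x$ on $X$. Every $\kappa$-projector is a retraction. Conversely, an $L$-Lipschitz retraction is an $(L+1)$-projector, as one sees by comparing $x$ with its nearest point.

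**Theorem 2.1** *Let $1<p<\infty$, and equip $\mathbf R^n$ with $\|\cdot\|_p$.*

(i) *For $0<\varepsilon\le1$, every symmetric set has a $(1+\varepsilon)$-projector with Lipschitz constant at most*
$$O(1)\max(p,q)^{3/2}\,\varepsilon^{-1}(\ln n)^{\theta}.$$

(ii) *For every $\kappa\ge1$ there is a symmetric polytope $X\subset\Delta_n$ such that every $\kappa$-projector onto $X$ has Lipschitz constant at least*
$$\frac{(\ln n)^\theta}{300\,q^{3/2}(72p\kappa)^{2p}}.$$

*Thus, for fixed $p$ and fixed $\kappa>1$, the optimal worst-case constant is of order $(\ln n)^\theta$.*

At the endpoints, where $\theta$ is largest, the growth disappears.

**Theorem 2.2** *Let $X$ be a symmetric set.*

(i) *If $X\subset\Delta_n$, then $X$ has an exact ($\kappa=1$) $\|\cdot\|_1$-projector with Lipschitz constant at most 2.*

(ii) *In each of the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, $X$ has a 6-projector with Lipschitz constant at most 61.*

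(iii) *In every symmetric norm, $X$ has a 10-projector with Lipschitz constant at most $O(1)\ln n$.*

Let $\rho_n(p)$ be the supremum, over symmetric sets $X\subset\mathbf R^n$, of the best $\|\cdot\|_p$-Lipschitz constant of a retraction onto $X$.

**Corollary 2.1** (i) *For fixed $p\in[1,\infty]$, the sequence $\rho_n(p)$ is bounded if and only if $p\in\{1,2,\infty\}$. For all other $p$,*
$$c(p)(\ln n)^{\theta/(2p+1)}\le\rho_n(p)\le C(p)(\ln n)^\theta\qquad[c(p)>0].$$

(ii) *For $p_n\in[1,2]$, the sequence $\rho_n(p_n)$ is bounded if and only if $\big(1+(p_n-1)\ln n\big)^{\theta(p_n)}$ is bounded.*

The condition in (ii) says that each $p_n$ lies within $O(1/\ln n)$ of 1 or within $O(1/\ln\ln n)$ of 2.

**Corollary 2.2** *Fix $1<p<\infty$ and $\kappa>1$. Consider nonempty closed convex sets of $n\times n$ Hermitian matrices invariant under unitary conjugation, with the Schatten $p$-norm. The optimal worst-case Lipschitz constant of a $\kappa$-projector onto such a set is again of order $(\ln n)^\theta$.*

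**Discussion.** For an arbitrary convex set, the Euclidean projector is $n^\theta$-Lipschitz in $\|\cdot\|_p$. This order cannot be improved even for subspaces. Indeed, Lindenstrauss [Lin64] showed that Lipschitz retractions onto finite-dimensional subspaces can be linearized, and Sobczyk [Sob41] built badly complemented subspaces from Hadamard matrices. We know of no earlier bound better than $n^\theta$ for the whole class of symmetric sets. Order properties of projections onto such sets are studied in [ER14]. A non-Lipschitz metric projection in a three-dimensional normed space is given in [BHS14].

Several of our tools are borrowed. Geometric blocks are a familiar way to handle monotone vectors and symmetric norms ([Bir87], [ANN17]). Subtracting an ordered vector and then applying isotonic regression is also how one computes the proximal map of a sorted $\ell_1$-penalty [Bog15]. For $x\in\Delta_n$, the point returned in Theorem 2.2(i) is the majorization-minimal element of a total variation ball ([HY10], [HD19]). Our lower bound uses Lindenstrauss' averaging and Sobczyk's idea of flat orthogonal matrices. Since a symmetric set can be entered by overshooting, their linear argument does not suffice, and we replace it by a trace estimate along random sparse vectors.

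In the analysis of [BMN01], the nearest-point property is used to cancel a term proportional to $\|y-\pi(y)\|$ against the separator term. A $\kappa$-projector serves equally well if the weight of the separator is multiplied by $\kappa$. Our lower bounds concern projectors, and not the complexity of optimization methods.

## 3 Reduction to ordered vectors

### 3.1 Corrections

Let $W=\{x:x_1\ge\dots\ge x_n\}$, let $x^\downarrow\in W$ be the rearrangement of $x$, and let $S_j(h)=h_1+\dots+h_j$. We write
$$h\preceq h'\iff S_j(h)\le S_j(h')\ \ \forall j<n,\quad S_n(h)=S_n(h').$$
No sorting is involved in this definition.

Let $\operatorname{iso}$ be the Euclidean projector onto $W$. The partial sums of $\operatorname{iso}h$ form the least concave majorant of those of $h$, including $S_0=0$ (see [BBB72]). Three facts follow.

**A.** $h\preceq\operatorname{iso}h$, and $h\preceq y\in W$ implies $\operatorname{iso}h\preceq y$.

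**B.** The map $\operatorname{iso}$ is continuous and piecewise linear, and each piece averages over blocks of coordinates. Hence it is 1-Lipschitz in every symmetric norm.

**C.** $0\le(\operatorname{iso}h)_j-(\operatorname{iso}h)_{j+1}\le(h_j-h_{j+1})_+$. Indeed, at a kink the majorant touches the original sequence.

For a symmetric set $X$, put
$$X^+=\{h:\ h\preceq y\text{ for some }y\in X\cap W\}.$$
This set is convex. If $y',y\in W$ and $y'\preceq y$, then $y'$ is a convex combination of permutations of $y$ ([Bha97], Chapter II). By A, therefore, $X^+=\{h:\operatorname{iso}h\in X\}$, so $X^+$ is closed.

Write $d(x)=\operatorname{dist}(x,X)$. In a symmetric norm one has $\|x^\downarrow-y^\downarrow\|\le\|x-y\|$. Thus every $x\in W$ has a nearest point in $X$ which lies in $W$, and hence in $X^+$.

**Lemma 3.1** *Fix a symmetric norm. Suppose that $v:W\to\mathbf R^n$ is $\Lambda$-Lipschitz and*
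$$x-v(x)\in X^+,\qquad\|v(x)\|\le\kappa\,d(x)\qquad\forall x\in W.\tag1$$
*Then $X$ has a permutation-equivariant $\kappa$-projector $R$ with Lipschitz constant at most $1+\Lambda$, and*
$$0\le R_j(x)-R_{j+1}(x)\le x_j-x_{j+1}\qquad\forall x\in W.\tag2$$

**Proof.** For $x\in W$ set $R(x)=\operatorname{iso}\big(x-\operatorname{iso}v(x)\big)$. By A, $x-\operatorname{iso}v(x)\preceq x-v(x)$, so $R(x)\in X$. By B, $R$ is $(1+\Lambda)$-Lipschitz on $W$. Since $x=\operatorname{iso}x$, B also gives $\|x-R(x)\|\le\|v(x)\|$.

Relation (2) follows from C, because $\operatorname{iso}v(x)\in W$. In particular, equal coordinates of $x$ remain equal in $R(x)$. Hence the rule $R(\Pi x)=\Pi R(x)$, with $\Pi$ a permutation, defines $R$ unambiguously on $\mathbf R^n$. Every segment splits into finitely many pieces, each lying in one set $\Pi W$, so the Lipschitz constant is preserved. ■

### 3.2 A block majorant

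Partition $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_b$ such that

- the sizes $n_k=|I_k|$ are powers of 2, and $n_1=n_b=1$;
- neighbouring sizes differ by a factor of at most 2;
- $b\le O(1)\ln n$.

To obtain such a partition, start with the sizes $1,2,\dots,2^{r-1},2^{r-1},\dots,2,1$, with $r$ maximal. The remainder is less than $2^{r+1}$. Insert each term of its binary expansion next to an equal size, or in the middle if the term is $2^r$.

Let $h^k$ be the restriction of $h$ to $I_k$, let $\bar e_k=n_k^{-1}\mathbf 1_{I_k}$, and let $E$ be averaging over the blocks. Define
$$a_k(h)=\max_{j\in I_k}|S_j(h-Eh)|,\qquad M(h)=Eh+\sum_{k=2}^{b-1}a_k(h)(\bar e_{k-1}-\bar e_{k+1}),$$
$$\nu_k(h)=n_k^{-1/q}\max_{j\in I_k}\Big|\sum_{i\in I_k,\ i\le j}h_i\Big|,\qquad\nu=(\nu_1,\dots,\nu_b).$$

**Lemma 3.2** *The vector $M(h)$ is constant on the blocks, and $h\preceq M(h)$. In every symmetric norm, $\|M(h)\|\le5\|h\|$. For $1<p<\infty$,*
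$$\|M(h)-M(h')\|_p\le9\|\nu(h-h')\|_p.\tag3$$

**Proof.** The partial sums of $\bar e_{k-1}-\bar e_{k+1}$ are nonnegative, equal 1 on $I_k$, and vanish at $n$. Since $a_1=a_b=0$, we get $h\preceq M(h)$.

For $j\in I_k$, the number $S_j(h-Eh)$ is a combination of the entries of $h^k$ with coefficients in $[-1,1]$. Hence $a_k(h)\le\|h^k\|_1$. Each of the two maps $g\mapsto\sum_{k=2}^{b-1}(\sum_{i\in I_k}g_i)\bar e_{k\pm1}$ has a nonnegative matrix with row and column sums at most 2. Its norm is therefore at most 2 in every symmetric norm. Applying these maps to the vector of absolute values of $h$ gives $\|M(h)\|\le5\|h\|$.

Finally, $a_k$ is a seminorm, and
$$\|Eh\|_p\le\|\nu(h)\|_p,\qquad a_k(h)\le2n_k^{1/q}\nu_k(h),\qquad\|\bar e_{k\pm1}\|_p\le2n_k^{-1/q}.$$
Each of the two shifted sums thus contributes at most $4\|\nu(h-h')\|_p$ to (3). ■

## 4 Construction of the projectors

### 4.1 Proof of Theorem 2.1(i)

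We use the fact that, for $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ ([BMN01], Lemma 8.1). By duality, for $p\ge2$ its gradient is $(p-1)$-Lipschitz from $\|\cdot\|_p$ to $\|\cdot\|_q$. Below, $\Delta$ denotes the difference of the values of a quantity at two points $x,x'\in W$.

$1^0$. *A Euclidean norm for $p\le2$.* We adapt the Rademacher–Menshov decomposition of partial sums. Let $\mathcal D_{k\ell}$ be the partition of $I_k$ into $2^\ell$ equal intervals, $0\le\ell\le\log_2n_k$, and let $\omega=1-2^{-1/q}\ge1/(2q)$. Set
$$|h|_k^2=\omega\,n_k^{-2/q}\sum_\ell2^{\ell/q}\sum_{J\in\mathcal D_{k\ell}}\Big(\sum_{i\in J}h_i\Big)^2,\qquad|h|^2=\sum_k|h|_k^2 .$$
By Hölder's inequality and $p\le2$, the sum over $J$ is at most $(n_k2^{-\ell})^{2/q}\|h^k\|_p^2$. Hence $|h|_k\le\|h^k\|_p$, and so $|h|\le\|h\|_p$.

An initial segment of $I_k$ is a disjoint union of dyadic intervals, at most one from each level. The Cauchy–Schwarz inequality gives $\nu_k(h)\le\omega^{-1}|h|_k$. Since $\|\cdot\|_p\le b^\theta\|\cdot\|_2$ on $\mathbf R^b$, (3) yields
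$$\|M(h)-M(h')\|_p\le G\,|h-h'|,\qquad G=18q\,b^\theta.\tag4$$

$2^0$. *The correction for $p\le2$.* Put $\lambda=(G/\varepsilon)^2$. For $x\in W$, let $(u,w)$ be the unique solution of
$$\tfrac12\|u\|_p^2+\tfrac\lambda2|w|^2\to\min\ \Big|\ x-u-w\in X^+,$$
and set $v(x)=u+M(w)$. Then $x-v(x)\in X^+$. Comparison with a nearest point of $X$ gives $\|u\|_p\le d(x)$ and $|w|\le d(x)/\sqrt\lambda$. By (4), condition (1) holds with $\kappa=1+\varepsilon$.

At the optimum, the gradients of the two terms of the objective coincide. Their common value $g$ is normal to $X^+$ at $x-u-w$. By monotonicity of normals,
$$(p-1)\|\Delta u\|_p^2+\lambda|\Delta w|^2\le\Delta g^T(\Delta u+\Delta w)\le\Delta g^T\Delta x\le\lambda|\Delta w|\,|\Delta x|.$$
Therefore
$$|\Delta w|\le\|\Delta x\|_p,\qquad\|\Delta u\|_p\le\frac12\sqrt{\frac\lambda{p-1}}\,\|\Delta x\|_p.$$
By (4), $v$ is Lipschitz with constant $O(1)q^{3/2}b^\theta/\varepsilon$, and Lemma 3.1 applies.

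$3^0$. *A first correction for $p>2$.* Now put $|h|_k=n_k^{-\theta}\|h^k\|_2$ and $|h|^2=\sum_k|h|_k^2$. Then
$$\nu_k(h)\le|h|_k\le\|h^k\|_p,\qquad|h|\le b^\theta\|h\|_p .$$
Let $\lambda=\varepsilon b^{-2\theta}$, and let $u=u(x)$ solve
$$F(u)\equiv\tfrac12\|u\|_p^2+\tfrac\lambda2|u|^2\to\min\ \Big|\ x-u\in X^+.$$
Comparison with a nearest point gives $\|u\|_p\le(1+\varepsilon/2)d(x)$.

The gradient of $F$ is $p$-Lipschitz from $\|\cdot\|_p$ to $\|\cdot\|_q$. With $g=F'(u)$, cocoercivity of the gradient and monotonicity of normals give
$$p^{-1}\|\Delta g\|_q^2\le\Delta g^T\Delta u\le\Delta g^T\Delta x.$$
Hence $\Delta g^T\Delta u\le p\|\Delta x\|_p^2$. Since also $\Delta g^T\Delta u\ge\lambda|\Delta u|^2$,
$$|\Delta u|\le\sqrt{p/\varepsilon}\;b^\theta\|\Delta x\|_p.\tag5$$

$4^0$. *Passing from $|\cdot|$ to $\|\cdot\|_p$.* Let $\delta$ be the largest power of 2 with $\delta^{1/q}\le\varepsilon/27$. Split each $I_k$ into intervals of length $\max(1,\delta n_k)$, and let $Q$ be averaging over these intervals. Define
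$$v(x)=Qu+M(u-Qu)\succeq u.$$

The partial sums of $u-Qu$ vanish at the ends of the small intervals. Inside such an interval $J$ they are bounded by $\sum_{i\in J}|u_i|$, and they vanish if $|J|=1$. Thus $\nu_k(u-Qu)\le\delta^{1/q}\|u^k\|_p$. By (3),
$$\|v(x)\|_p\le(1+\varepsilon/3)\|u\|_p\le(1+\varepsilon)d(x).$$

For every $h$ we have $\|(Qh)^k\|_p\le\delta^{-\theta}|h|_k$ and $\nu_k(h-Qh)\le|h|_k$. Since $p>2$, it follows that
$$\|\Delta v\|_p\le(\delta^{-\theta}+9)|\Delta u|.$$
Here $q\theta\le1/2$, so $\delta^{-\theta}\le\sqrt{54/\varepsilon}$. Together with (5), this bounds the Lipschitz constant of $v$ by $O(1)\sqrt p\,b^\theta/\varepsilon$. Lemma 3.1 completes the proof. ■

### 4.2 Proof of Theorem 2.2

$1^0$. *Proof of (i).* For every $h$,
$$h\preceq\|h_+\|_1e_1-\|h_-\|_1e_n,\tag6$$
where $h_\pm$ are the positive and negative parts of $h$. Put $\sigma(x)=S_n(x)-1$ and
$$v(x)=\tfrac12\big(d(x)+\sigma(x)\big)e_1-\tfrac12\big(d(x)-\sigma(x)\big)e_n.$$
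This is the right hand side of (6) for $h=x-y$, where $y\in X\cap W$ is nearest to $x$. Hence (1) holds with $\kappa=1$. Moreover,
$$\|\Delta v\|_1=\max(|\Delta d|,|\Delta\sigma|)\le\|\Delta x\|_1,$$
and Lemma 3.1 gives (i).

$2^0$. *A selector.* In an $m$-dimensional normed space there is a rule $F\mapsto s(F)\in F$, defined on nonempty convex compact sets, which is $m$-Lipschitz in the Hausdorff distance. This is a Steiner-type point (cf. [PY95]), and we recall the argument.

Let $s(F)$ be the average, over the dual unit ball $B$, of the gradient of the support function of $F$. For $\xi\in B$, the divergence theorem bounds $\xi^T(s(F)-s(F'))$ by the Hausdorff distance times $\operatorname{vol}(B)^{-1}\int_{\partial B}|\xi^T\mathbf n|$, where $\mathbf n(y)$ is the outer normal. This factor is at most $\operatorname{vol}(B)^{-1}\int_{\partial B}y^T\mathbf n=m$.

$3^0$. *A general bound.* Suppose that an $m$-dimensional subspace $V$ contains, for every $h$, a vector $v\succeq h$ with $\|v\|\le\gamma\|h\|$. For $x\in W$, let
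$$F(x)=\{v\in V:\ x-v\in X^+,\ \|v\|\le2\gamma d(x)\}.$$
This convex compact set contains a point $v_0(x)$ of norm at most $\gamma d(x)$.

Let $v\in F(x)$, $\eta=\|x'-x\|>0$ and $d'=d(x')$. Choose $v_1\in V$ with $v_1\succeq x'-x$ and $\|v_1\|\le\gamma\eta$. Then
$$x'-v-v_1\in X^+,\qquad\|v+v_1\|\le\gamma(2d'+3\eta).$$
With $\tau=3\eta/(d'+3\eta)$, the point $(1-\tau)(v+v_1)+\tau v_0(x')$ belongs to $F(x')$ and is within $10\gamma\eta$ of $v$. Thus $F$ is $10\gamma$-Lipschitz in the Hausdorff distance.

Lemma 3.1, applied to $s(F(x))$, gives a $2\gamma$-projector with Lipschitz constant at most $1+10\gamma m$.

$4^0$. *Choice of $V$.* For $\|\cdot\|_1$, (6) gives $m=2$, $\gamma=1$. For $\|\cdot\|_\infty$, let $f$ be the vector with $S_j(f)=\min(j,n-j)$. Then
$$h\preceq n^{-1}S_n(h)\mathbf 1+2\|h\|_\infty f,$$
which gives $m=2$, $\gamma=3$. For a general symmetric norm, Lemma 3.2 gives $m=b$, $\gamma=5$. ■

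## 5 The lower bound

### 5.1 Envelopes of a subspace

Let $U\subset\mathbf R^m$ be a subspace. Call $c:\mathbf R^m\to\mathbf R^m$ a *$\gamma$-envelope* of $U$ if, for every $z$,
$$\|c(z)\|_p\le\gamma\operatorname{dist}_p(z,U)\quad\text{and}\quad\exists u\in U:\ |z_j-u_j|\le c_j(z)\ \ \forall j.\tag7$$
An envelope need not locate $u$. It only has to bound the residual from above, coordinate by coordinate. We show that even this is hard to do stably.

**Proposition 5.1** *Let $1<p<\infty$ and $\gamma\ge1$, and put*
$$\delta=\big(8p(\gamma+1)\big)^{-p},\qquad t=\lceil q\delta^{-2}\rceil.$$
*For every $m\ge1$ there is a subspace $U\subset\mathbf R^m$ all of whose $\gamma$-envelopes have $\|\cdot\|_p$-Lipschitz constant $\Lambda\ge m^\theta/(4t)$.*

**Proof.** $1^0$. *The subspace.* If $m<8t^2$, take $U=\{0\}$. Then (7) forces $\Lambda\ge1$, which suffices.

Otherwise, let $N$ be the largest power of 4 with $m'\equiv tN\le m$. Then $N\ge2t$ and $m'>m/4$. We shall construct $U\subset\mathbf R^{m'}$ for which
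$$\Lambda\ge\frac{\delta\,(m')^\theta}{2\sqrt t}.\tag8$$
This proves the proposition. Indeed, $\delta\sqrt t\ge1$, and an envelope of $U\times\{0\}\subset\mathbf R^m$ restricts to an envelope of $U$. From now on we write $m$ for $m'$.

When $N\ge4$ is a power of 4, there are $N/2+1$ orthonormal bases of $\mathbf R^N$ such that vectors from different bases have inner product $\pm N^{-1/2}$ ([CCKS97]). Let the rows of $H_1,\dots,H_t$ be $t$ of these bases, and put
$$U=\{(H_1y,\dots,H_ty):y\in\mathbf R^N\}.$$
The orthogonal projector $P$ onto $U$ has blocks $t^{-1}H_iH_j^T$. Therefore
$$P_{jj}=\sum_iP_{ji}^2=\frac1t,\qquad|tP_{ij}|\le N^{-1/2}\quad(i\ne j).\tag9$$

$2^0$. *Averaging.* Let $c$ be a $\Lambda$-Lipschitz $\gamma$-envelope. The values allowed by (7) form a convex compact set which depends only on the coset $z+U$. Average $c(z+u)$ over balls in $U$ with radii tending to infinity. By the Arzelà–Ascoli theorem, a subsequence of the averages converges to a $\Lambda$-Lipschitz $\gamma$-envelope. The limit is constant on the cosets of $U$, because $c$ is bounded on each coset. We may therefore assume that $c(z+u)=c(z)$ for all $u\in U$.

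$3^0$. *A random sparse vector.* Let $\xi_j,\epsilon_j,\zeta_j$, $j\le m$, be independent. Here $\xi_j$ is Bernoulli with mean $\delta$, $\epsilon_j$ is a symmetric random sign, and $\zeta_j$ is exponential with mean 1. Put $\sigma_j=\epsilon_j\xi_j$ and $z_j=\sigma_j\zeta_j$, and consider
$$\Gamma(c)=\mathbf E\Big[\xi^Tc(z)-\frac\delta{1-\delta}(\mathbf 1-\xi)^Tc(z)\Big].$$
We estimate this quantity from both sides.

$4^0$. *The upper estimate.* Convolution with a smooth kernel preserves the Lipschitz constant and the invariance under $U$, and approximates $c$ uniformly. In this step, which does not use (7), we may thus assume that $c$ is smooth.

For a smooth Lipschitz function $\varphi$ and $\epsilon=\pm1$, integration by parts gives
$$\mathbf E\,\epsilon\varphi'(\epsilon\zeta_j)=\mathbf E\,\varphi(\epsilon\zeta_j)-\varphi(0).$$
Applying this in the $j$th coordinate, we obtain
$$\mathbf E\,\sigma_j\partial_jc_j(z)=\delta\big(\mathbf E[c_j(z)\mid\xi_j=1]-\mathbf E[c_j(z)\mid\xi_j=0]\big).$$
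Summing over $j$ gives $\Gamma(c)=\mathbf E\operatorname{Tr}T$, where $T=\operatorname{Diag}(\sigma)c'(z)$.

Invariance under $U$ means that $TP=0$. By (9),
$$\operatorname{Tr}T=\operatorname{Tr}\big(T(I-tP)\big)\le N^{-1/2}\sum_{i,j}|T_{ij}|.$$
The columns of $T$ have $\ell_p$-norm at most $\Lambda$, and its rows have $\ell_q$-norm at most $\Lambda$. Hence
$$\sum_{i,j}|T_{ij}|\le\Lambda m^{1+\min(1/p,1/q)}=\Lambda m^{3/2-\theta},$$
and so
$$\Gamma(c)\le\Lambda\sqrt t\,m^{1-\theta}.\tag{10}$$

$5^0$. *The lower estimate.* The vector $u$ in (7) satisfies $\|u\|_p\le(\gamma+1)\|z\|_p$. Since $\sigma^Tz=\|z\|_1$ and $\sigma^Tu=(P\sigma)^Tu$,
$$\xi^Tc(z)\ge\sigma^T(z-u)\ge\|z\|_1-(\gamma+1)\|P\sigma\|_q\|z\|_p.$$
We have
$$\mathbf E\|z\|_1=\delta m,\qquad(\mathbf E\|z\|_p^p)^{1/p}\le p(\delta m)^{1/p},\qquad(\mathbf E\|P\sigma\|_q^q)^{1/q}\le\sqrt{q/t}\;m^{1/q}.$$
The last bound is Khintchine's inequality, applied conditionally on $\xi$, together with (9). Hölder's inequality and the choice of $\delta$ and $t$ now give
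$$\mathbf E\,\xi^Tc(z)\ge\delta m-\tfrac18\sqrt{q/t}\;m\ge\tfrac78\delta m.$$
On the other hand,
$$\mathbf E\|c(z)\|_1\le\gamma m^{1/q}\,\mathbf E\|z\|_p\le m/8,$$
and $\delta/(1-\delta)\le2\delta$. Thus $\Gamma(c)\ge\delta m/2$. Comparison with (10) proves (8). ■

### 5.2 Placing a subspace inside the simplex

**Lemma 5.1** *Let $1<p<\infty$, and suppose that*
$$m=\Big\lfloor\frac{\log_2(n/2)}{2\lceil q\rceil}\Big\rfloor\ge1.\tag{11}$$
*For every subspace $U\subset\mathbf R^m$ there is a symmetric polytope $X\subset\Delta_n$ with the following property. If $X$ has an $L$-Lipschitz $\kappa$-projector in $\|\cdot\|_p$, then $U$ has a $10L$-Lipschitz $8\kappa$-envelope.*

**Proof.** $1^0$. *Two linear maps.* Let $N_k=2^{\lceil q\rceil k}$ for $k\le2m$. Then $N_{k+1}\ge4N_k$ and $2N_{2m}\le n$. Define $A:\mathbf R^n\to\mathbf R^{2m}$ and $B:\mathbf R^{2m}\to\mathbf R^n$ by
$$(Ah)_k=N_k^{-1/q}S_{N_k}(h),\qquad By=\sum_ky_kN_k^{-1/p}\big(2\cdot\mathbf 1_{(N_k/2,N_k]}-\mathbf 1_{(N_k,2N_k]}\big).$$
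The terms of the last sum have disjoint supports, and the entries of each term sum to zero. Hence
$$AB=I,\qquad S_n(By)=0,\qquad\|By\|_p\le2\|y\|_p.$$
Let $\alpha_l$ be the $\ell_p$-norm of $h$ on $(N_{l-1},N_l]$, with $N_0=0$. By Hölder's inequality, $|(Ah)_k|\le\sum_{l\le k}2^{l-k}\alpha_l$. Consequently $\|Ah\|_p\le2\|h\|_p$.

$2^0$. *The polytope.* Consider the polyhedral cone
$$K=\{(u,-u):u\in U\}-\mathbf R_+^{2m}.$$
It is given by finitely many inequalities $w^Ty\le0$ with $w\ge0$. Fix $x^0\in\Delta_n$ with positive, strictly decreasing coordinates, and let
$$X=\{x\in\Delta_n:\ A(x^\downarrow-x^0)\in K\}.$$
The functions $S_j(x^\downarrow)$ are convex and piecewise linear. Thus $X$ is a symmetric polytope containing $x^0$. It has more than one point, so $L\ge1$.

$3^0$. *Magnification at $x^0$.* Given the $\kappa$-projector $R$, put
$$R_\tau(y)=\tau^{-1}A\big(R(x^0+\tau By)-x^0\big),\qquad\tau>0.$$
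These maps are $4L$-Lipschitz and vanish at the origin.

Fix $y$, and let $\bar y$ be a nearest point of $K$. For small $\tau$, the point $R(x^0+\tau By)$ is close to $x^0$ and therefore lies in $W$. Hence $R_\tau(y)\in K$. For small $\tau$ we also have $x^0+\tau B\bar y\in X$, whence
$$\|y-R_\tau(y)\|_p\le2\tau^{-1}\kappa\,d(x^0+\tau By)\le4\kappa\|y-\bar y\|_p.$$
A subsequential limit $R_0$, as $\tau\to0$, is therefore a $4L$-Lipschitz $4\kappa$-projector onto $K$.

$4^0$. *The envelope.* For $z\in\mathbf R^m$, write
$$(c^1,c^2)=(z,-z)-R_0(z,-z),\qquad c_j(z)=\max(|c_j^1|,|c_j^2|).$$
By the definition of $K$, some $u\in U$ satisfies $-c^2\le z-u\le c^1$. Moreover,
$$\|c(z)\|_p\le4\kappa\operatorname{dist}_p((z,-z),K)\le8\kappa\operatorname{dist}_p(z,U).$$
The Lipschitz constant of $c$ is at most $2(1+4L)\le10L$. ■

**Proof of Theorem 2.1(ii).** The integer $m$ in (11) satisfies $\ln n\le5q(m+1)$. If $m=0$, the claimed bound is less than 1, and $X=\Delta_n$ will do.

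If $m\ge1$, apply Lemma 5.1 to the subspace given by Proposition 5.1 with $\gamma=8\kappa$. We get $L\ge m^\theta/(40t)$, where
$$m\ge\frac{\ln n}{10q},\qquad t\le2q(72p\kappa)^{2p}.$$
Since $\theta\le1/2$, the bound follows. ■

## 6 Proofs of the corollaries

**Proof of Corollary 2.1.** $1^0$. The upper bounds in (i) follow from Theorems 2.1(i) and 2.2(ii).

For the lower bound, write the estimate of Theorem 2.1(ii) as $c_0\kappa^{-2p}(\ln n)^\theta$, and choose $\kappa$ by $\kappa^{2p+1}=c_0(\ln n)^\theta$. If $\kappa<2$, then $\rho_n(p)\ge1>\kappa/2$. Otherwise, consider an $L$-Lipschitz retraction onto the corresponding polytope. Either $L+1>\kappa$, or the retraction is a $\kappa$-projector and then $L\ge\kappa$. In both cases $L\ge\kappa/2$.

$2^0$. To prove (ii), write $p=p_n$ and $\mu=1+(p-1)\ln n$. For the indices with $p\ge4/3$, the constants in Theorem 2.1 are uniform in $p$, and $\mu$ is comparable to $\ln n$. The argument of $1^0$ then gives the equivalence for these indices.

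It remains to treat $p<4/3$. Here $\theta>1/4$, so the condition is that $\mu$ be bounded. If it is, then $\|\cdot\|_p$ and $\|\cdot\|_1$ differ by a factor of at most $n^{1/q}\le e^{\mu}$, and Theorem 2.2(ii) bounds $\rho_n(p)$.

Conversely, suppose that $\rho_n(p_n)<\kappa-1$ for all $n$, with $\kappa$ fixed. The case $p=1$ is trivial. For $p>1$, define $m$ by (11). Since $\ln n\le5q(m+1)$, it suffices to bound $m$, and we may assume $m\ge e^4$.

By Lemma 5.1, every subspace of $\mathbf R^m$ has a $10\kappa$-Lipschitz $8\kappa$-envelope in $\|\cdot\|_p$. Let $q'=\min(q,\ln m)\ge4$, and let $p'$ be the conjugate exponent. On $\mathbf R^m$, the norms $\|\cdot\|_p$ and $\|\cdot\|_{p'}$ differ by a factor of at most $e$. Proposition 5.1, applied with $p'$ and $\gamma=8e\kappa$, gives $m^{1/4}\le C(\kappa)\ln m$. Hence $m$ is bounded. ■

**Proof of Corollary 2.2.** The sets in question are exactly those of the form $\mathcal X=\{Y:\lambda(Y)\in X\}$, where $X$ is symmetric and $\lambda(Y)$ is the ordered spectrum. We use Lidskii's inequality
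$$\|\lambda(Y)-\lambda(Y')\|_p\le\|Y-Y'\|_p$$
(see [Bha97]). It implies that $\operatorname{dist}(Y,\mathcal X)=d(\lambda(Y))$.

Let $R$ be the $L$-Lipschitz projector of Theorem 2.1(i), and write $\lambda=\lambda(Y)$, $\lambda'=\lambda(Y')$. By (2), $R(\lambda)=f(\lambda)$ coordinatewise for some 1-Lipschitz function $f=f_Y:\mathbf R\to\mathbf R$. Define $\mathcal R(Y)=f_Y(Y)$. This map has the same accuracy as $R$.

By the theorem of Potapov and Sukochev [PS11], for $1<p<\infty$ every 1-Lipschitz function satisfies $\|f(Y)-f(Y')\|_p\le C_p\|Y-Y'\|_p$, with $C_p$ independent of $n$. Consequently,
$$\|\mathcal R(Y)-\mathcal R(Y')\|_p\le C_p\|Y-Y'\|_p+\|f(\lambda')-f(\lambda)\|_p+\|R(\lambda)-R(\lambda')\|_p,$$
which is at most $(C_p+1+L)\|Y-Y'\|_p$.

Conversely, restrict a $\kappa$-projector onto $\mathcal X$ to diagonal matrices, and take the diagonal of its values. By Schur's majorization theorem, this is a $\kappa$-projector onto $X$, and its Lipschitz constant is no larger. Theorem 2.1(ii) now applies. ■

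## 7 Conclusions

1. In $\|\cdot\|_1$, the bound $\beta\le2$ for the simplex is a consequence of symmetry. It holds for a suitable exact projector onto every symmetric subset of the simplex.

2. For fixed $1<p<\infty$, $p\ne2$, the bound depends on the particular shape of the simplex. At a fixed accuracy $\kappa>1$, symmetric sets have worst-case constant of exact order $(\ln n)^{|1/2-1/p|}$.

3. Two questions remain open. For retractions with no accuracy requirement, we have only placed the exponent of $\ln n$ between $\theta/(2p+1)$ and $\theta$. For general symmetric norms, we do not know whether the bound $O(1)\ln n$ can be lowered to $O(1)\sqrt{\ln n}$.

## 8 Appendix: Exact projectors

The following statement shows that $\varepsilon>0$ is necessary in Theorem 2.1(i).

**Proposition 8.1** *Let $1<p<\infty$, $p\ne2$. The exact $\|\cdot\|_p$-projectors onto symmetric polytopes in $\Delta_5$ have no common Lipschitz constant.*

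**Proof.** $1^0$. Let $w\in\mathbf R^5$ have nonzero, strictly decreasing coordinates, and let $e\ne0$ be orthogonal to $\mathbf 1$ and $w$. Choose strictly decreasing vectors $w^1,w^2,w^3$ near $w$, with mean $w$, which together with $\mathbf 1$ form a basis of $e^\perp$. With $x^0\in\Delta_5$ positive and strictly decreasing, put
$$X=\{x\in\Delta_5:(w^i)^T(x^\downarrow-x^0)\le0,\ i=1,2,3\}.$$
Near $x^0$, the line $x^0+\mathbf Re$ is an edge of $X$. The normal cone along this edge contains a neighbourhood of $w$ in $e^\perp$.

Let $c_j=|w_j|^{q-1}\operatorname{sign}w_j$, so that $w$ is the gradient of $\frac1p\|\cdot\|_p^p$ at $c$. For small $\tau>0$, the projector onto $X$ therefore coincides near $x^0+\tau c$ with the projector onto the line. Differentiating the optimality condition, we find that its derivative at $x^0+\tau c$ is
$$h\mapsto e\,\frac{(De)^Th}{e^TDe},\qquad D=\operatorname{Diag}(|w_j|^{2-q}).$$
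The norm of this map is $\|e\|_p\|De\|_q/(e^TDe)$.

$2^0$. Let $\eta\to+0$ and $s=\eta^{|q-2|/2}$. If $p<2$, take $w=(2,1,\eta,-1,-2)$ and
$$e=(1,-1,0,-1,1)+s\Big(0,-\frac{1+\eta}2,1,-\frac{1-\eta}2,0\Big).$$
Then $e^TDe$ stays bounded, while $(De)_3=1/s$.

If $p>2$, take $w=(1,3\eta,2\eta,\eta,-1)$ and
$$e=(0,1,-2,1,0)+s\Big(1,0,-\frac2{1+2\eta},0,\frac{1-2\eta}{1+2\eta}\Big).$$
Then $e^TDe\le O(1)s^2$, while $(De)_1=s$.

In both cases $e$ is orthogonal to $\mathbf 1$ and $w$, and the norm of the derivative tends to infinity. ■
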